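\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Xa}{\mathcal{X}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tv}{\mathrm{tv}}

\begin{document}

\begin{center}
{\Large\bf A Horizon-Free First Order Analysis of\\[2pt] Feynman-Kac Particle Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the law of a trajectory drawn, as an ancestral line or by backward sampling, from an $N$-particle approximation of a Feynman-Kac path measure with horizon $n$. Chan, Del Moral and Jasra bounded its relative bias by $\mathcal O(n/N)$ when $N$ is at least of order $n$. We remove the horizon from this estimate. Under their stability assumptions, and for $N$ above a threshold independent of $n$, the log-density of the sampled path with respect to the target changes by $\mathcal O(1/N)$ when one coordinate is changed. Under multi-step mixing, every non-negative function of any $k$ coordinates then has its expectation reproduced within a factor $\exp(\mathcal O(k/N))$, uniformly in $n$. We also identify the first order term as an explicit change of the potentials. With respect to the corrected Feynman-Kac measure, the same estimates hold with $1/N^2$ in place of $1/N$. These orders are optimal. The proofs rest on a contraction theorem for the particle system in Hamming distance, which also gives forgetting in $\mathcal O(\log N)$ steps without strong mixing.
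\end{abstract}

\section{Introduction}

Feynman-Kac path measures describe smoothing distributions, Markov chains conditioned on survival, and path integrals in physics \cite{d-2004,d-2013}. They are usually approximated by a population of $N$ particles subject to selection and mutation. After $n$ steps, one obtains a trajectory by tracing the ancestors of a particle, or by the backward procedure of \cite{dds,douc}. We write $\QQ_n^N$ for the law of this trajectory and $\QQ_n$ for the target.

The main theorem of Chan, Del Moral and Jasra \cite[Theorem 3.3]{cdj} (see also \cite{dj}) states that
\begin{equation}\label{source}
\Big(1-c_1\frac nN\Big)\QQ_n(f)\le \QQ_n^N(f)\le\Big(1+c_2\frac nN\Big)\QQ_n(f)
\qquad\text{for all } f\ge0\text{ and }N\ge c_2n .
\end{equation}
For stable models the constants do not depend on $n$. As the bound is multiplicative, it applies to unbounded functions and to rare events. Lower bounds of this type are proved in \cite{alv} for the particle Gibbs kernel, and in \cite{hr} for $\QQ_n^N$ with adaptive resampling. Expansions of any order are developed in \cite{dpr,dkp}; the remainders in \cite{dkp} are powers of $n/N$. All of these estimates degenerate when $n$ grows with $N$ fixed. Estimates that are uniform in $n$ are known for bounded functions of a few neighbouring coordinates and for their time averages \cite{dds,douc,dl}, and for bounded functions of the last generations of the genealogical tree, also on non-compact spaces \cite{dgj}. They control the absolute error by the uniform norm of the test function.

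In this article we prove multiplicative estimates that are uniform in the horizon. They improve (\ref{source}) in three ways. First, the condition $N\ge c_2n$ becomes $N\ge N_0$, with $N_0$ independent of $n$. Second, $n$ is replaced by the number $k$ of coordinates under consideration. For conditional laws, this holds under the stability assumptions of \cite{cdj}. For arbitrary marginals, it holds in an $L^2$ sense under the same assumptions, and in the multiplicative sense under a multi-step mixing condition, which cannot be omitted. Third, the error drops from $k/N$ to $k/N^2$ after an explicit correction of the potentials.

The main difficulty is to show that the influence of a single particle on the whole population decays exponentially, at a rate independent of $N$. The closest result is due to Karjalainen, Lee, Singh and Vihola \cite{klsv}. They prove that particle filters, with or without a frozen path, forget their initial state in $\mathcal O(\log N)$ steps when the mutations have densities bounded above and below. We prove a contraction in Hamming distance which needs only the stability of the limiting flow, and which implies such forgetting for $N\ge N_0$.

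Section \ref{sec:fk} introduces the models. Section \ref{sec:mf} states the main result (Theorem \ref{main}) and discusses its sharpness. Section \ref{sec:dual} describes the dual process and states the contraction theorem (Theorem \ref{contraction}). Both theorems are proved in Section \ref{sec:semi}, apart from three lemmas whose proofs are in the appendices.

\section{Feynman-Kac Path Measures}\label{sec:fk}

\subsection{Notation}

State spaces are standard Borel and functions are measurable. We write $\mu(f)=\int f\,d\mu$, $\|f\|=\sup|f|$ and $\|\mu\|_\tv=\sup_{\|f\|\le1}|\mu(f)|$. For non-negative numbers, functions or measures, $a=e^{\pm t}b$ means $e^{-t}b\le a\le e^tb$. The Hamming distance between two paths is $d(z,z')=\#\{p:z_p\ne z'_p\}$, and $z_{<p}=(z_0,\dots,z_{p-1})$.

A \emph{configuration} is a finite sum $x$ of Dirac masses. Its size is $|x|=x(1)$, and $m(x)=x/|x|$. For a sequence $Y^1,Y^2,\dots$ we set $Y_{[k]}=\sum_{i\le k}\delta_{Y^i}$. For a function $F$ of configurations, a configuration $u$ and a point $y$, we set
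$$
\Delta_uF(x)=F(x+u)-F(x),\qquad \Delta_y=\Delta_{\delta_y},\qquad
\Lip(F)=\sup_{|x|=N-1}\ \sup_{y,y'}|F(x+\delta_y)-F(x+\delta_{y'})| .
$$

\subsection{The Feynman-Kac Semigroup}

Let $\eta_0$ be a probability measure on $S_0$, let $M_p$ be Markov kernels from $S_{p-1}$ to $S_p$, and let $G_p$ be bounded positive functions on $S_p$. For $p\le q$ and a non-zero finite positive measure $\mu$ on $S_p$, define
$$
Q_{p+1}(y,dy')=G_p(y)M_{p+1}(y,dy'),\qquad Q_{p,q}=Q_{p+1}\cdots Q_q,\qquad
\Phi_{p,q}(\mu)=\frac{\mu Q_{p,q}}{\mu Q_{p,q}(1)} .
$$
Here $Q_{p,p}$ is the identity, and products of other kernels are written in the same way. We set $\Phi_p=\Phi_{p-1,p}$ and $\eta_p=\Phi_{0,p}(\eta_0)$. Multiplying $G_p$ by a constant changes neither the target nor the particle system, so we assume that $\eta_p(G_p)=1$ for all $p$. The path measure is then the probability measure
$$
\QQ_n(dz)=\eta_0(dz_0)\prod_{p=1}^nQ_p(z_{p-1},dz_p).
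$$
For a given horizon $n$ we write $h_p=Q_{p,n}(1)$, so that $\eta_p(h_p)=1$ and $h_n=1$. Under $\QQ_n$ the coordinates form a Markov chain with transitions
\begin{equation}\label{K}
K_p(y,dy')=Q_p(y,dy')\,h_p(y')/h_{p-1}(y).
\end{equation}
We shall also use the Feynman-Kac path measure with corrected potentials $G_pe^{-h_p/N}$, that is, the probability measure
\begin{equation}\label{corrected}
\widetilde\QQ_n^N(dz)\ \propto\ \exp\Big(-\frac1N\sum_{p=0}^nh_p(z_p)\Big)\,\QQ_n(dz).
\end{equation}

\subsection{Illustrations}\label{sec:ex}

In a hidden Markov model, $G_p$ is proportional to the likelihood of the $p$-th observation. Then $\QQ_n$ is the smoothing distribution, and $h_p(y)$ is the normalized likelihood of the observations at times $p,\dots,n-1$ given the state $y$ at time $p$.

Two elementary models will be used to test sharpness. In the \emph{coin model}, $S_p=\{0,1\}$, the measures $\eta_0$ and $M_p(y,\cdot)$ are uniform, and $G_p=G$ with $G(0)=1/2$ and $G(1)=3/2$. The \emph{run model} records the length of the current run of ones in the coin model:
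$$
S_p=\{0,1,2,\dots\},\qquad \eta_0=\tfrac12(\delta_0+\delta_1),\qquad M_p(y,\cdot)=\tfrac12(\delta_0+\delta_{y+1}),\qquad G_p(y)=G(y\wedge1).
$$

\section{Mean Field Particle Approximations}\label{sec:mf}

\subsection{Description of the Particle System}

The initial population $\xi_0$ consists of $N$ independent points with law $\eta_0$. Given $\xi_{p-1}$, each of the $N$ points of $\xi_p$ independently chooses a parent in $\xi_{p-1}$, with probability proportional to $G_{p-1}$, and moves from it according to $M_p$. These points are therefore conditionally independent with law $\Phi_p(\xi_{p-1})$.

Let $\QQ_n^N$ be the law of the ancestral line of a uniformly chosen particle at time $n$. Thus $\QQ_n^N(f)$ is the expectation of the genealogical tree estimate of $\QQ_n(f)$. When the kernels $Q_p$ have densities, the backward sampled trajectory has the same law \cite{dkp}, \cite[Section 3.1]{cdj}. In that case $\QQ_n^N(f)$ is also the expectation of the backward particle estimate.

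\subsection{Horizon-Free Upper and Lower Bias Estimates}

\begin{itemize}
\item[\bf(A1)] There is $\rho<\infty$ such that $Q_{p,q}(1)(y)\le\rho\,Q_{p,q}(1)(y')$ for all $p\le q$ and $y,y'\in S_p$.
\item[\bf(A2)] There is a summable sequence $\alpha$ such that $\|\Phi_{p,q}(\delta_y)-\Phi_{p,q}(\delta_{y'})\|_\tv\le\alpha(q-p)$ for all $p\le q$ and $y,y'\in S_p$.
\end{itemize}
One of our assertions uses the following multi-step mixing condition.
\begin{itemize}
\item[\bf(A3)] There are $m_0\ge1$ and $\sigma_0>0$ such that $M_{p,p+m_0}(y,\cdot)\ge\sigma_0M_{p,p+m_0}(y',\cdot)$ for all $p$ and $y,y'\in S_p$.
\end{itemize}

\begin{rem}
Conditions (A1-2) follow from assumption (A2) of \cite{cdj} for the marginal model, which is used there to make the constants in (\ref{source}) independent of $n$. Since $\eta_pQ_{p,q}(1)=1$, condition (A1) gives $\rho^{-1}\le Q_{p,q}(1)\le\rho$. This applies in particular to $G_p=Q_{p,p+1}(1)$ and to $h_p$. Since $\Phi_{p,q}(\mu)$ is a mixture of the measures $\Phi_{p,q}(\delta_y)$, the bound in (A2) holds for any two initial measures.
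\end{rem}

\begin{theo}\label{main}
Assume (A1-2). There are finite constants $C$ and $N_0$, depending only on $(\rho,\alpha)$, such that the following holds for all $N\ge N_0$, all $n\ge0$, and both choices
$$
(\Pi,\varepsilon)=\big(\QQ_n,\,1/N\big)\qquad\text{and}\qquad(\Pi,\varepsilon)=\big(\widetilde\QQ_n^N,\,1/N^2\big).
$$
\begin{itemize}
\item[(i)] The density $s=d\QQ_n^N/d\Pi$ has a positive version such that, for all paths $z,z'$,
$$
|\log s(z)-\log s(z')|\le C\varepsilon\,d(z,z').
$$
\item[(ii)] For every $0\le p\le n$, there are versions of the conditional laws such that, for every $z_{<p}$,
$$
e^{-C\varepsilon}\,\Pi(dz_p\,|\,z_{<p})\le\QQ_n^N(dz_p\,|\,z_{<p})\le e^{C\varepsilon}\,\Pi(dz_p\,|\,z_{<p}).
$$
\item[(iii)] If $f\in L^2(\Pi)$ depends on at most $k$ coordinates, not necessarily consecutive, then
$$
|\QQ_n^N(f)-\Pi(f)|^2\le\big(e^{Ck\varepsilon^2}-1\big)\Var_\Pi(f).
$$
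\item[(iv)] Assume also (A3), and let $C$ and $N_0$ depend also on $(m_0,\sigma_0)$. If $f\ge0$ depends on at most $k$ coordinates, not necessarily consecutive, then
\begin{equation}\label{mainbound}
e^{-Ck\varepsilon}\,\Pi(f)\le\QQ_n^N(f)\le e^{Ck\varepsilon}\,\Pi(f).
\end{equation}
\end{itemize}
\end{theo}

\begin{rem}
For an integrable function of $k$ coordinates, (iv) gives the bias estimate
$$
|\QQ_n^N(f)-\QQ_n(f)|\le(e^{Ck/N}-1)\,\QQ_n(|f|),
$$
however large $n$ is. Without (A3), assertion (i) gives (\ref{mainbound}) for the conditional law of any $k$ coordinates given the others. Assertion (ii) gives it for $k$ consecutive coordinates given their past, and in particular for functions of $(z_0,\dots,z_{k-1})$. Taking $k=n+1$ recovers (\ref{source}), up to the constants. Still under (A1-2) alone, we also obtain
$$
\QQ_n^N=e^{\pm C(n+1)/N^2}\,\widetilde\QQ_n^N
\qquad\text{and}\qquad
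\|\QQ_n^N-\widetilde\QQ_n^N\|_\tv^2\le e^{C(n+1)/N^4}-1 .
$$
So (\ref{corrected}) describes the law of the whole sampled path as long as $n=o(N^4)$. Unlike the constants of \cite{cdj}, ours are not given in closed form, and the threshold $N_0$ produced by the proof is large.
\end{rem}

\subsection{Sharpness of the Estimates}

Consider the coin model with $N\ge2$. Under $\QQ_n$ the coordinates are independent, and $z_p=1$ has probability $3/4$ for $p<n$. Let $W=N^{-1}\sum_{i<N}(G(Y^i)-1)$, with $Y^i$ independent and uniform, and let $\psi(t)=\EE[1/(1+t+W)]$. Formula (\ref{density}) below gives
$$
\frac{d\QQ_n^N}{d\QQ_n}(z)=\prod_{p<n}\varphi(z_p),\qquad
\varphi(0)=\psi\Big(-\frac1{2N}\Big),\quad\varphi(1)=\psi\Big(\frac1{2N}\Big),\quad
\frac{\varphi(0)+3\varphi(1)}4=1 .
$$
The function $\psi$ is convex, $-\psi'\ge\psi^2$, and $\psi(0)=1+\EE[W^2/(1+W)]\ge1+1/(12N)$. Hence
$$
\log\frac{\varphi(0)}{\varphi(1)}\ge\int_{-1/(2N)}^{1/(2N)}\psi(t)\,dt\ge\frac1N+\frac1{12N^2}.
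$$
On any $k$ of the first $n$ coordinates, the marginal log-density of $\QQ_n^N$ therefore has oscillation at least $k/N$ with respect to $\QQ_n$, and at least $k/(12N^2)$ with respect to $\widetilde\QQ_n^N$. The coin model satisfies (A1-3), so both orders in (i) and (iv) are optimal. It also follows that $\varphi(1)\le(1+1/(4N))^{-1}$ and $\varphi(0)\ge1+1/(2N)$. For $\Pi=\QQ_n$, the best factor in (iii) is thus at least $(1+1/(16N^2))^k-1$.

Condition (A2) cannot be omitted. The historical version of the coin model satisfies (A1) with $\rho=3$, and its last coordinate contains the whole coin sequence. So (iii) fails there for $k=1$ as $n\to\infty$.

Condition (A3) cannot be omitted from (iv). The run model satisfies (A1-2) with $\rho=3$ and $\alpha(j)=2(3/4)^j$, because the starting point is forgotten at the first zero. The event $A=\{z_n=n+1\}$ involves one coordinate, but it forces all the coins to equal one. Therefore $\QQ_n^N(A)/\QQ_n(A)=\varphi(1)^n$, which tends to zero as $n\to\infty$.

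\section{Dual Processes and Forgetting}\label{sec:dual}

\subsection{The Particle System with a Frozen Path}

For each $p$, let $\zeta_p$ be a deterministic configuration in $S_p$ of size $0$ or $1$, and let $N_p=N-|\zeta_p|$. For a non-zero configuration $x$ in $S_{p-1}$, of any size, define
\begin{equation}\label{P}
P_p(F)(x)=\EE\big[F(\zeta_p+Y_{[N_p]})\big],\qquad Y^1,Y^2,\dots\text{ independent with law }\Phi_p(x).
\end{equation}
If all the $\zeta_p$ vanish, these are the transitions of $(\xi_p)$. If $\zeta_p=\delta_{z_p}$, they are the transitions of the dual process $(\Xa_p)$ with frozen path $z$ \cite{adh,dkp}. The dual process starts from $\delta_{z_0}$ together with $N-1$ independent points of law $\eta_0$, and $\EE_z$ denotes its expectation.

We use the known identity (see \cite{adh,dkp} and \cite[Theorem 4.2]{hr})
\begin{equation}\label{density}
\QQ_n^N(dz)=r(z)\,\QQ_n(dz),\qquad r(z)=\EE_z\Big[\prod_{p<n}\frac1{m(\Xa_p)(G_p)}\Big].
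\end{equation}
To check it, fix the labels through which the chosen line passes. On this event, the joint law of the line and of the other particles is
$$
\frac1N\,\eta_0(dz_0)\prod_{p=1}^n\frac{Q_p(z_{p-1},dz_p)}{N\,m(\Xa_{p-1})(G_{p-1})}
$$
times the law of the free particles of the dual process. Summing over the $N^{n+1}$ choices of labels gives (\ref{density}). Note that $r$ is defined at every point of $S_0\times\dots\times S_n$.

\subsection{A Contraction Theorem}

\begin{theo}\label{contraction}
Assume (A1-2). There are finite constants $C$, $N_0$ and $\kappa>0$, depending only on $(\rho,\alpha)$, such that for all $N\ge N_0$, all choices of $(\zeta_p)$, all $p\le q$ and all bounded $F$,
$$
\Lip(P_{p,q}F)\le Ce^{-\kappa(q-p)}\Lip(F).
$$
In particular, $\|P_{p,q}(x,\cdot)-P_{p,q}(x',\cdot)\|_\tv\le2CNe^{-\kappa(q-p)}$ whenever $|x|=|x'|=N$.
\end{theo}

No transition densities are required. A step by step coupling does not give the theorem, because selection can multiply the expected number of discrepancies by a constant at each step. We instead split the effect of an added particle into the effect of its descendants and that of the particles which they displace. As is classical in population genetics, the descendants are approximated by a Poisson branching process. We show that the displacement term is additive in the added particles, up to $\mathcal O(N^{-1/2})$. Two added particles then interact only if both of their families survive, so second differences become small. Once they are small, first differences follow the linearized Feynman-Kac flow, which contracts by (A2).

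\section{Semigroup Estimates and Proofs}\label{sec:semi}

From now on, (A1-2) hold and $N\ge4\rho$. Constants $c$ depend only on $\rho$, constants $c_L$ only on $(\rho,L)$, and constants $C$ only on $(\rho,\alpha)$. Their values may change from line to line. Unless stated otherwise, $O(t)$ and $O_L(t)$ denote quantities bounded in absolute value by $ct$ and $c_Lt$.

\subsection{Analysis of the Particle Semigroup}\label{sec:analysis}

Fix a time $T$ and a bounded function $F_T$ of configurations of size $N$ in $S_T$. For $p<T$, the function $F_p=P_{p,T}F_T$ is defined on all non-zero configurations in $S_p$. Set
$$
a_p=\sup|\Delta_yF_p(x)|,\qquad b_p=\sup|\Delta_y\Delta_{y'}F_p(x)|,
$$
where the suprema are over $y,y'\in S_p$ and $|x|\ge N/2$. Each statement below applies whenever the indices of $a$ and $b$ in it are smaller than $T$.

For $|x|\ge N/2$ and $u\ne0$ we have
\begin{equation}\label{mixture}
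\Phi_{p+1}(x+u)=(1-\beta)\Phi_{p+1}(x)+\beta\,\Phi_{p+1}(u),\qquad
\beta=\frac{u(G_p)}{(x+u)(G_p)}\le\frac{u(G_p)}{x(G_p)}\le\frac{2\rho|u|}N .
\end{equation}
Adding one parent thus changes at most $2\rho$ children on average, and
\begin{equation}\label{crude}
\Lip(F_p)\le2a_p,\qquad a_p\le2\rho\Lip(F_{p+1}),\qquad a_p\le4\rho\,a_{p+1}.
\end{equation}

The first lemma, proved in Appendix \ref{app:A}, says that the effect of a given particle hardly depends on the size of the surrounding sample.

\begin{lem}\label{size}
Let $Y^1,Y^2,\dots$ be independent with a common law on $S_p$. For any configuration $v$, any $y\in S_p$ and any $k\ge N/2$,
$$
\big|\EE\,\Delta_yF_p(v+Y_{[k+1]})-\EE\,\Delta_yF_p(v+Y_{[k]})\big|\le c\,a_{p+1}/\sqrt N .
$$
\end{lem}

For $|x|\ge N/2$, let $\Xa\sim P_{p+1}(x,\cdot)$ and $Y\sim\Phi_{p+1}(x)$ be independent, and define
$$
\theta_p(x)=\EE[\Delta_YF_{p+1}(\Xa)].
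$$

\begin{lem}\label{onestep}
Let $|x|\ge N/2$, let $u$ be a configuration in $S_p$, and let $\lambda\ge0$. Let $u'$ be a Poisson point process with intensity $\lambda\,uQ_{p+1}$, independent of $\Xa\sim P_{p+1}(x,\cdot)$. Then
$$
\Delta_uF_p(x)=\EE[\Delta_{u'}F_{p+1}(\Xa)]-\EE|u'|\,\theta_p(x)
+O\Big(a_{p+2}\Big[\frac{|u|^2}{\sqrt N}+|u|\,\Big|\lambda-\frac N{x(G_p)}\Big|\Big]\Big).
$$
\end{lem}

\begin{proof}
We may assume that $u\ne0$. Write $N'=N_{p+1}$ and $\theta=\theta_p(x)$. With $Y^i$ independent of law $\Phi_{p+1}(x)$, define
$$
g(k,v)=\EE[F_{p+1}(\zeta_{p+1}+Y_{[k]}+v)].
$$
Then $F_p(x)=g(N',0)$ and $\theta=g(N'+1,0)-g(N',0)$. Let $B$ be binomial with parameters $(N',\beta)$, and independently let $Z^1,Z^2,\dots$ be independent with law $\Phi_{p+1}(u)$. By (\ref{mixture}),
$$
F_p(x+u)=\EE[g(N'-B,Z_{[B]})],\qquad \EE B^2\le c|u|^2 .
$$

Let $\tau=c\,a_{p+2}/\sqrt N$ be the bound of Lemma \ref{size} at time $p+1$, and let $|v|=j\le N/4$, so that $N'-j\ge N/2$. Adding the points of $v$ one at a time, and changing the sample size one unit at a time, we get
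$$
\big|[g(N'-j,v)-g(N'-j,0)]-[g(N',v)-g(N',0)]\big|\le j^2\tau .
$$
Integrating Lemma \ref{size} in $y$ against $\Phi_{p+1}(x)$ shows that the second differences of $k\mapsto g(k,0)$ are at most $\tau$ in absolute value for $k\ge N/2$. Hence $|g(N'-j,0)-g(N',0)+j\theta|\le j^2\tau$, and so
\begin{equation}\label{displace}
|g(N'-j,v)-g(N',v)+j\theta|\le c\,j^2a_{p+2}/\sqrt N .
\end{equation}
If $N/4<j\le N'$, we compare both values of $g$ with $g(N',0)$. The left side of (\ref{displace}) is then at most $j\Lip(F_{p+1})+2ja_{p+1}\le16j^2a_{p+1}/N$. So (\ref{displace}) holds for all $j\le N'$, and
$$
F_p(x+u)=\EE[g(N',Z_{[B]})-B\theta]+O(|u|^2a_{p+2}/\sqrt N).
$$

Bernoulli and Poisson variables with mean $\beta$ can be coupled at $L^1$ distance $2(e^{-\beta}-1+\beta)\le\beta^2$. We can therefore couple $B$, independently of $(Z^i)$, with a Poisson variable $B'$ of mean $\lambda u(G_p)$ so that
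$$
\EE|B-B'|\le N\beta^2+|N'\beta-\lambda u(G_p)|\le c|u|^2/N+\rho|u|\,|\lambda-N/x(G_p)| .
$$
Replacing $B$ by $B'$ changes $g(N',Z_{[B]})-B\theta$ by at most $2a_{p+1}|B-B'|$. Since $Z_{[B']}$ has the law of $u'$, the lemma follows.
\end{proof}

We now iterate this estimate. Fix $p$ and $|x|\ge N/2$, and let $(\Xa_q)_{q\ge p}$ be the chain with transitions $P_q$ started at $\Xa_p=x$. Define the deterministic quantities
$$
\mu_q=\Phi_{p,q}(x),\qquad\lambda_p=N/x(G_p),\qquad\lambda_q=1/\mu_q(G_q)\quad(q>p).
$$
Let $(u_q)_{q\ge p}$ be the branching process, independent of $(\Xa_q)$, in which $u_p=u$ and $u_{q+1}$ is conditionally Poisson with intensity $\lambda_qu_qQ_{q+1}$. For $q>p$ we have $\lambda_p\cdots\lambda_{q-1}=N/xQ_{p,q}(1)$. By (A1),
\begin{equation}\label{mean}
\EE[u_q(f)]=N\,\frac{uQ_{p,q}(f)}{xQ_{p,q}(1)}\quad(q>p),\qquad
\EE|u_q|\le2\rho|u|,\qquad\lambda_qG_q\le2\rho .
\end{equation}

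\begin{prop}\label{multistep}
For every $L\ge1$,
$$
\Delta_uF_p(x)=\EE[\Delta_{u_{p+L}}F_{p+L}(\Xa_{p+L})]-\sum_{q=p}^{p+L-1}\EE|u_{q+1}|\ \EE[\theta_q(\Xa_q)]
+O_L\Big(\frac{|u|^2a_{p+L+1}}{\sqrt N}\Big).
$$
\end{prop}

\begin{proof}
For bounded $f$, the sampling error satisfies $\EE|(m(\Xa_{q+1})-\Phi_{q+1}(\Xa_q))(f)|\le3\|f\|/\sqrt N$. Also,
$$
(\Phi_{q+1}(\Xa_q)-\mu_{q+1})(f)=\frac{(m(\Xa_q)-\mu_q)\big(Q_{q+1}(f-\mu_{q+1}(f))\big)}{m(\Xa_q)(G_q)} .
$$
By induction, $\EE|(m(\Xa_q)-\mu_q)(f)|\le c_L\|f\|/\sqrt N$ for $p\le q\le p+L$. For these $q$ it follows that $\EE|\lambda_q-N/\Xa_q(G_q)|\le c_L/\sqrt N$. The Poisson second moment formula and (\ref{mean}) give $\EE|u_q|^2\le c_L|u|^2$. Apply Lemma \ref{onestep} at time $q$, conditionally on $(\Xa_q,u_q)$ and with $\lambda=\lambda_q$. Take expectations, using the independence of $\Xa_q$ and $u_q$, and sum over $p\le q<p+L$. By (\ref{crude}), $a_{q+2}\le c_La_{p+L+1}$ in each error term.
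\end{proof}

\begin{lem}\label{second}
For every $L\ge2$,
$$
b_p\le\frac c{\log L}\,a_{p+L}+\frac{c_L}{\sqrt N}\,a_{p+L+1}.
$$
\end{lem}

\begin{proof}
Let $(u_q)$ and $(u'_q)$ be independent branching processes started at $\delta_y$ and $\delta_{y'}$. Their sum is the process started at $\delta_y+\delta_{y'}$. Apply Proposition \ref{multistep} to the three terms of $\Delta_y\Delta_{y'}=\Delta_{\delta_y+\delta_{y'}}-\Delta_y-\Delta_{y'}$. The terms containing $\theta_q$ cancel, and
$$
\Delta_y\Delta_{y'}F_p(x)=\EE[\Delta_{u_{p+L}}\Delta_{u'_{p+L}}F_{p+L}(\Xa_{p+L})]+O_L(a_{p+L+1}/\sqrt N).
$$
The variable under the expectation vanishes if $u'_{p+L}=0$, and its absolute value is at most $2a_{p+L}|u_{p+L}|$. With $t_q=\PP(u'_q\ne0)$, the expectation is therefore bounded by $4\rho\,a_{p+L}\,t_{p+L}$.

Let $t=t_{p+L}$. For $p\le q<p+L$ we have $t_q\ge t>0$. By (\ref{mean}) and Jensen's inequality,
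$$
t_q-t_{q+1}\ge\EE\big[1_{\{u'_q\ne0\}}e^{-2\rho|u'_q|}\big]\ge t_q\,e^{-4\rho^2/t_q}\ge t\,e^{-4\rho^2/t}\ge e^{-(4\rho^2+1)/t}.
$$
Summing over $q$ gives $Le^{-(4\rho^2+1)/t}\le1$, that is, $t\le(4\rho^2+1)/\log L$.
\end{proof}

\begin{lem}\label{first}
For every $\ell\ge1$,
$$
a_p\le2\rho\,\alpha(\ell)\,a_{p+\ell}+c_\ell\,\chi,\qquad\text{where}\quad
\chi=\max_{p<q\le p+\ell+1}b_q+\frac{a_{p+\ell+2}}{\sqrt N}.
$$
\end{lem}

\begin{proof}
For $|x|\ge N/2$, adding the points of $v$ one at a time gives
\begin{equation}\label{linear}
\Big|\Delta_vF_q(x)-\int v(dy)\,\Delta_yF_q(x)\Big|\le|v|^2b_q .
\end{equation}
Set $\mathcal E_q(x)=\int m(x)(dy)\,\Delta_yF_q(x)$, and let $D(y)=\EE[\Delta_yF_{q+1}(\Xa)]$ with $\Xa\sim P_{q+1}(x,\cdot)$. Then $\theta_q(x)=\Phi_{q+1}(x)(D)$. Lemma \ref{onestep} with $\lambda=N/x(G_q)$, together with (\ref{linear}), gives
$$
\Delta_yF_q(x)=\lambda\,Q_{q+1}\big(D-\Phi_{q+1}(x)(D)\big)(y)+O(b_{q+1}+a_{q+2}/\sqrt N).
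$$
The main term has zero integral against $x$. Hence
\begin{equation}\label{euler}
\mathcal E_q(x)=O(b_{q+1}+a_{q+2}/\sqrt N).
\end{equation}

In the definition of $\theta_q(x)$, put $\Xa^+=\Xa+\delta_Y$. Then $\Delta_YF_{q+1}(\Xa)=\Delta_YF_{q+1}(\Xa^+)+O(b_{q+1})$. Apart from at most one frozen point, the points of $\Xa^+$ are exchangeable. Therefore
\begin{equation}\label{theta}
\theta_q(x)=\EE[\mathcal E_{q+1}(\Xa^+)]+O(b_{q+1}+a_{q+1}/N)=O(b_{q+1}+b_{q+2}+a_{q+3}/\sqrt N).
\end{equation}

Now apply Proposition \ref{multistep} with $L=\ell$ and $u=\delta_y$. Let $D_\ell(y')=\EE[\Delta_{y'}F_{p+\ell}(\Xa_{p+\ell})]$, which does not depend on $y$. By (\ref{mean}), (\ref{linear}) and (\ref{theta}),
$$
\Delta_yF_p(x)=N\,\frac{Q_{p,p+\ell}(D_\ell)(y)}{xQ_{p,p+\ell}(1)}+O_\ell(\chi).
$$
Integrating against $m(x)$ and using (\ref{euler}), we find that $(N/|x|)\,\Phi_{p,p+\ell}(x)(D_\ell)=O_\ell(\chi)$. By (A1), the ratio $NQ_{p,p+\ell}(1)(y)/xQ_{p,p+\ell}(1)$ is at most $\rho N/|x|\le2\rho$. It follows that
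$$
\Delta_yF_p(x)=N\,\frac{Q_{p,p+\ell}(1)(y)}{xQ_{p,p+\ell}(1)}\,\big[\Phi_{p,p+\ell}(\delta_y)-\Phi_{p,p+\ell}(x)\big](D_\ell)+O_\ell(\chi).
$$
Since $\|D_\ell\|\le a_{p+\ell}$, condition (A2) completes the proof.
\end{proof}

\subsection{Technical Results}

The next lemma, proved in Appendix \ref{app:A}, concerns ratios of empirical averages like those used in \cite{cdj}. It adds an estimate of their sensitivity to the sampling distribution.

\begin{lem}\label{ratio}
Fix a function $\rho^{-1}\le h\le\rho$, a point $y$, and a bounded function $U$ of configurations of size $N$. For $Y^i$ independent with law $\nu$, set
$$
\Xa=\delta_y+Y_{[N-1]},\qquad w=\frac{\nu(h)}{m(\Xa)(h)},\qquad R(\nu)=\EE[(w-1)U(\Xa)].
$$
Then $w\le\rho^2$, $\EE w=1+O(1/N)$ and $\EE(w-1)^2\le c/N$. If $\|\nu-\nu'\|_\tv\le8\rho/N$, then
$$
|R(\nu)-R(\nu')|\le c\Big(\frac{\Lip(U)}{\sqrt N}+\frac{\|U\|}{N^2}\Big).
$$
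\end{lem}

The last lemma is a comparison result in the spirit of Dobrushin's theory \cite{dob}. It is proved in Appendix \ref{app:B}.

\begin{lem}\label{tilt}
Let $\Pi$ be the law of a Markov chain on $S_0\times\dots\times S_n$ with transitions $K_p$. Suppose that, for some $\ell\ge1$,
\begin{equation}\label{dob}
\|K_{p,p+\ell}(y,\cdot)-K_{p,p+\ell}(y',\cdot)\|_\tv\le1/8\qquad\text{for all }y,y'\text{ and }p\le n-\ell .
\end{equation}
Let $\Pi'=s\,\Pi$ be a probability measure, where $s>0$ and $|\log s(z)-\log s(z')|\le\varepsilon\,d(z,z')$ for all $z,z'$. There are $\varepsilon_0>0$ and $A<\infty$, depending only on $\ell$, such that the following holds for $\varepsilon\le\varepsilon_0$.
\begin{itemize}
\item[(a)] $\Pi'(dz_p|z_{<p})=e^{\pm5\ell\varepsilon}\,\Pi(dz_p|z_{<p})$ for all $p$ and $z_{<p}$.
\item[(b)] For any set $I$ of $k$ coordinates, the density $s_I$ of the $I$-marginal of $\Pi'$ with respect to that of $\Pi$ satisfies $\Pi(s_I^2)\le e^{Ak\varepsilon^2}$.
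\item[(c)] Suppose also that $K_{p,p+m_0}(y,\cdot)\ge\sigma K_{p,p+m_0}(y',\cdot)$ for some $\sigma>0$ and all $y,y'$ and $p\le n-m_0$. Then $s_I=e^{\pm Ak\varepsilon}$, where $\varepsilon_0$ and $A$ now depend also on $(m_0,\sigma)$.
\end{itemize}
\end{lem}

\subsection{Proof of Theorem \ref{contraction}}

Choose $\ell$ with $2\rho\alpha(\ell)\le1/6$, and insert Lemma \ref{second} into Lemma \ref{first}. With $J=\ell+L+2$, we obtain for $p+J<T$
$$
a_p\le\Big(\frac16+\frac{c\,c_\ell}{\log L}+\frac{c_\ell(c_L+1)}{\sqrt N}\Big)\max_{p<q\le p+J}a_q .
$$
Choose $L$ so that the second term in the bracket is at most $1/6$. Then choose $N_0$ so that the third is at most $1/6$ for $N\ge N_0$. The bracket is now at most $1/2$. For $T-J\le p<T$, (\ref{crude}) gives $a_p\le(4\rho)^J\Lip(F_T)$. By backward induction, for all $p<T$,
$$
\Lip(F_p)\le2a_p\le2(4\rho)^J\,2^{-\lfloor(T-1-p)/J\rfloor}\Lip(F_T).
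$$
This proves the first assertion. The second follows because $\|F\|\le1$ implies $\Lip(F)\le2$, and $x$ can be turned into $x'$ by $N$ replacements. \qed

\subsection{Proof of Theorem \ref{main}}

In this section the constants in $O(\cdot)$ may depend on $(\rho,\alpha)$, and $N_0$ is increased when necessary. Fix a path $z$ and consider its dual process. Set
$$
\nu_0=\eta_0,\qquad\nu_j=\Phi_j(\Xa_{j-1})\quad(j\ge1),\qquad w_j=\frac{\nu_j(h_j)}{m(\Xa_j)(h_j)} .
$$
For $j\ge1$ we have $\nu_j(h_j)=m(\Xa_{j-1})(h_{j-1})/m(\Xa_{j-1})(G_{j-1})$. The product of the $w_j$ therefore telescopes, and (\ref{density}) becomes $r(z)=\EE_z[w_0\cdots w_n]$. On configurations of size $N$ define
$$
U_j(x)=\EE_z[w_{j+1}\cdots w_n\,|\,\Xa_j=x],\qquad U_n=1 .
$$
The function $U_j$ is bounded above and away from zero, and it depends on $z$ only through $z_{j+1},\dots,z_n$.

\medskip\noindent{\bf Step 1: the functions $U_j$ are almost constant.} We claim that
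\begin{equation}\label{flat}
\Lip(U_j)\le\frac C{N^2}\inf U_j,\qquad\text{and hence}\qquad\sup U_j\le\Big(1+\frac CN\Big)\inf U_j .
\end{equation}
Let $R_j(x)=\EE_z[(w_{j+1}-1)U_{j+1}(\Xa_{j+1})\,|\,\Xa_j=x]$. Then $U_j=P_{j+1}U_{j+1}+R_j$, so
$$
U_j=1+\sum_{q=j}^{n-1}P_{j,q}R_q .
$$
Put $\Lambda_j=\Lip(U_j)/\inf U_j$, so that $\sup U_j\le(1+N\Lambda_j)\inf U_j$. By (\ref{mixture}), replacing one point of $x$ changes $\Phi_{q+1}(x)$ by at most $8\rho/N$ in total variation. Lemma \ref{ratio} then gives
$$
\Lip(R_q)\le c\Big(\frac{\Lambda_{q+1}}{\sqrt N}+\frac1{N^2}\Big)\inf U_{q+1},\qquad
\inf U_q\ge\Big(1-\frac cN\Big)\inf U_{q+1}\ge e^{-\kappa/2}\inf U_{q+1}.
$$
By Theorem \ref{contraction},
$$
\Lambda_j\le C\sum_{q=j}^{n-1}e^{-\kappa(q-j)/2}\Big(\frac{\Lambda_{q+1}}{\sqrt N}+\frac1{N^2}\Big)
\le\frac12\max_{j<q\le n}\Lambda_q+\frac{C}{N^2}.
$$
As $\Lambda_n=0$, backward induction proves (\ref{flat}).

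\medskip\noindent{\bf Step 2: the weighted dual process.} Let $\widehat\EE$ be the expectation under the law with density $w_0\cdots w_n/r(z)$ with respect to the dual process. We claim that
\begin{equation}\label{inverse}
\widehat\EE\big[1/m(\Xa_p)(h_p)\big]=1+O(1/N)\qquad(0\le p\le n).
\end{equation}
Under this law $(\Xa_j)$ is a Markov chain. Its $j$-th transition has density $w_jU_j(\Xa_j)/U_{j-1}(\Xa_{j-1})$ with respect to the original one, where the denominator means $r(z)$ if $j=0$. The denominator is the conditional mean of the numerator. By (\ref{flat}) and Lemma \ref{ratio}, this density is $w_j+O(1/N)$.

Let $V_j=m(\Xa_j)-\nu_j$, and let $\phi$ be a bounded function, which may depend on $\Xa_{j-1}$. Under $\EE_z$, the conditional mean of $V_j(\phi)$ given $\Xa_{j-1}$ is $O(\|\phi\|/N)$, and its conditional second moment is $O(\|\phi\|^2/N)$. By Lemma \ref{ratio} and the Cauchy-Schwarz inequality applied to $(w_j-1)V_j(\phi)$, we also have
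\begin{equation}\label{local}
\widehat\EE[V_j(\phi)\,|\,\Xa_{j-1}]=O(\|\phi\|/N),\qquad
\widehat\EE[V_j(\phi)^2\,|\,\Xa_{j-1}]=O(\|\phi\|^2/N).
\end{equation}
There is no conditioning when $j=0$. The usual telescoping decomposition \cite[Chapter 7]{d-2004} reads
$$
m(\Xa_p)(h_p)-1=\sum_{j=0}^p\big[\Phi_{j,p}(\Xa_j)-\Phi_{j,p}(\nu_j)\big](h_p)
=\sum_{j=0}^p\frac{V_j(\phi_j)}{m(\Xa_j)(g_j)},
$$
with $g_j=Q_{j,p}(1)$ and $\phi_j=Q_{j,p}\big(h_p-\Phi_{j,p}(\nu_j)(h_p)\big)$. By (A1-2), $\|\phi_j\|\le\rho^2\alpha(p-j)$, and $1/m(\Xa_j)(g_j)=1/\nu_j(g_j)+O(|V_j(g_j)|)$. By (\ref{local}), under $\widehat\EE$ the $j$-th term has mean $O(\alpha(p-j)/N)$ and $L^2$ norm $O(\alpha(p-j)/\sqrt N)$. Since $\alpha$ is summable, the mean and the second moment of $m(\Xa_p)(h_p)-1$ are both $O(1/N)$. Now (\ref{inverse}) follows from $1/t=1-(t-1)+(t-1)^2/t$.

\medskip\noindent{\bf Step 3: proof of (i).} Let $z'$ differ from $z$ only at time $p$. This changes neither $U_p$ nor the joint law of $\Xa_0,\dots,\Xa_{p-1}$ and the free particles at time $p$. With $\Xa'_p=\Xa_p-\delta_{z_p}+\delta_{z'_p}$, we therefore have
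$$
\frac{r(z')}{r(z)}=\widehat\EE\Big[\frac{m(\Xa_p)(h_p)}{m(\Xa'_p)(h_p)}\ \frac{U_p(\Xa'_p)}{U_p(\Xa_p)}\Big].
$$
The second ratio is $1+O(N^{-2})$ by (\ref{flat}). The first is
$$
1-\frac{h_p(z'_p)-h_p(z_p)}{N\,m(\Xa_p)(h_p)}+O(N^{-2}).
$$
We apply (\ref{inverse}) and take logarithms. Changing one coordinate at a time, we obtain for arbitrary paths $z,z'$
$$
\Big|\log\frac{r(z')}{r(z)}+\frac1N\sum_{p=0}^n\big(h_p(z'_p)-h_p(z_p)\big)\Big|\le\frac C{N^2}\,d(z,z').
$$
This is (i) for $\Pi=\widetilde\QQ_n^N$. Since $0<h_p\le\rho$, it implies (i) for $\Pi=\QQ_n$.

\medskip\noindent{\bf Step 4: proof of (ii)--(iv).} We check the hypotheses of Lemma \ref{tilt}. By (\ref{K}), $K_{p,q}(y,\cdot)$ is obtained by weighting $\Phi_{p,q}(\delta_y)$ by $h_q$ and normalizing. So (A1-2) give
$$
\|K_{p,q}(y,\cdot)-K_{p,q}(y',\cdot)\|_\tv\le2\rho\,\alpha(q-p).
$$
Choose $\ell$ with $2\rho\alpha(\ell)\le1/16$. Then $\QQ_n$ satisfies (\ref{dob}) with $1/16$ in place of $1/8$. We also have $\rho^{-m_0}M_{p,p+m_0}\le Q_{p,p+m_0}\le\rho^{m_0}M_{p,p+m_0}$. Under (A3), $\QQ_n$ thus satisfies the hypothesis of (c) with $\sigma=\sigma_0\rho^{-2m_0-1}$.

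The measure $\widetilde\QQ_n^N$ is also the law of a Markov chain. Its log-density with respect to $\QQ_n$ is $\rho/N$-Lipschitz, so by Lemma \ref{tilt}(a) its transitions are $e^{\pm5\ell\rho/N}K_p$. For $N\ge N_0$ it therefore satisfies (\ref{dob}) and, under (A3), the hypothesis of (c) with $\sigma/2$.

By (i), Lemma \ref{tilt} applies to either choice of $\Pi$, with $\Pi'=\QQ_n^N$ and with $C\varepsilon$ in place of $\varepsilon$. Parts (a) and (c) give (ii) and (iv). If $f$ depends on the coordinates in $I$, then
$$
|\Pi'(f)-\Pi(f)|^2=\big|\Pi\big((s_I-1)(f-\Pi(f))\big)\big|^2\le\big(\Pi(s_I^2)-1\big)\Var_\Pi(f),
$$
and (b) gives (iii). \qed

\appendix

\section{Sampling Estimates}\label{app:A}

\begin{proof}[Proof of Lemma \ref{size}]
Write $N'=N_{p+1}$ and $G=G_p$. For $\mathbf x\in S_{p+1}^{N'}$ and $t\ge N/(2\rho)$, replace each coordinate of $\mathbf x$ independently, with probability $G(y)/(t+G(y))$, by a draw from $M_{p+1}(y,\cdot)$. Let $H(\mathbf x,t)$ be the resulting mean change of $F_{p+1}(\zeta_{p+1}+\sum_i\delta_{\mathbf x^i})$. The replacement probability is $O(1/N)$ and its derivative in $t$ is $O(1/N^2)$. Using the same uniform variables for different values of $t$, we get
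\begin{equation}\label{H}
|H|\le c\,a_{p+1},\qquad|H(\mathbf x,t)-H(\mathbf x,t')|\le c\,a_{p+1}|t-t'|/N .
\end{equation}
By (\ref{mixture}), $\Delta_yF_p(x)=\EE[H(\mathbf X,x(G))]$ for $|x|\ge N/2$, where $\mathbf X\sim\Phi_{p+1}(x)^{\otimes N'}$.

Take $x=v+Y_{[k+1]}$, and generate $\mathbf X$ by letting $N'$ children choose their parents in $x$. Let $A_i$ be the event that the parent $Y^i$ has no child. Given $(Y^j)$, its probability is
$$
\pi_i=(1-\omega_i)^{N'}\ge e^{-4\rho},\qquad\text{where}\quad\omega_i=G(Y^i)/x(G)\le2\rho/N\le1/2 .
$$
Given $(Y^j)$ and $A_i$, the children are independent with law $\Phi_{p+1}(x-\delta_{Y^i})$. By (\ref{H}),
$$
\EE\big[H(\mathbf X,x(G))\,1_{A_i}/\pi_i\big]=\EE\,\Delta_yF_p(v+Y_{[k]})+O(a_{p+1}/N).
$$
The same holds with $1_{A_i}/\pi_i$ replaced by the average $W=(k+1)^{-1}\sum_{i\le k+1}1_{A_i}/\pi_i$. The quantity to be bounded is therefore at most $c\,a_{p+1}(\EE|W-1|+1/N)$.

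Given $(Y^j)$, the variable $W$ has mean one. The events $A_i$ are then negatively correlated, because $(1-\omega_i-\omega_j)^{N'}\le\pi_i\pi_j$ for $i\ne j$. Thus $\EE(W-1)^2\le e^{4\rho}/(k+1)\le c/N$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ratio}]
Let $E=m(\Xa)(h)/\nu(h)-1$. Then $w=1/(1+E)$ and $\rho^{-2}\le1+E\le\rho^2$. By independence,
\begin{equation}\label{moments}
\EE E=\frac1N\Big(\frac{h(y)}{\nu(h)}-1\Big),\qquad
\EE E^2=(\EE E)^2+\frac{(N-1)\Var_\nu(h)}{N^2\nu(h)^2},\qquad\EE E^4\le\frac c{N^2}.
\end{equation}
The first assertions follow from $w=1-E+E^2/(1+E)$ and $|w-1|\le\rho^2|E|$.

Use primes for the objects associated with $\nu'$. Couple the two samples maximally, independently across coordinates. The number $D$ of disagreements satisfies $\EE D^2\le c$, and
$$
|E-E'|+|w-w'|\le c(1+D)/N,\qquad|U(\Xa)-U(\Xa')|\le D\Lip(U).
$$
Write $w=1-E+E^2-E^3/(1+E)$. By (\ref{moments}), $\EE E$ and $\EE E^2$ change by $O(N^{-2})$ when $\nu$ is replaced by $\nu'$. The last term changes by at most $c|E-E'|(E^2+E'^2)$, whose mean is $O(N^{-2})$ by the Cauchy-Schwarz inequality. So $|\EE w-\EE w'|\le c/N^2$.

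Let $\overline U=\EE\,U(\Xa)$. The Efron-Stein inequality gives $\EE(U(\Xa)-\overline U)^2\le N\Lip(U)^2$. Finally,
$$
R(\nu)-R(\nu')=\overline U\,\EE[w-w']+\EE\big[(w-w')(U(\Xa)-\overline U)\big]+\EE\big[(w'-1)(U(\Xa)-U(\Xa'))\big].
$$
The first term is $O(\|U\|/N^2)$. The other two are $O(\Lip(U)/\sqrt N)$, again by the Cauchy-Schwarz inequality.
\end{proof}

\section{Lipschitz Changes of Measure for Markov Chains}\label{app:B}

\begin{proof}[Proof of Lemma \ref{tilt}]
(a) Let $s_p(z_0,\dots,z_p)$ be the integral of $s$ over $z_{p+1},\dots,z_n$ against the transitions $K_{p+1},\dots,K_n$. Changing one of $z_0,\dots,z_{p-1}$ multiplies $s_p$ by a factor $e^{\pm\varepsilon}$, since the law of the future is unchanged. Let $1+\omega_p$ be the supremum of $s_p(z_{<p},y)/s_p(z_{<p},y')$ over $z_{<p},y,y'$. Take $\varepsilon_0$ with $e^{2\ell\varepsilon_0}\le2$.

If $p>n-\ell$, then $\omega_p\le e^{\ell\varepsilon}-1\le2\ell\varepsilon$. If $p\le n-\ell$, fix $z_{<p}$ and arbitrary points $\bar z_p,\dots,\bar z_{p+\ell-1}$, and set $\phi(y)=s_{p+\ell}(z_{<p},\bar z_p,\dots,\bar z_{p+\ell-1},y)$. Then
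$$
s_p(z_{<p},y)=e^{\pm\ell\varepsilon}K_{p,p+\ell}(\phi)(y).
$$
The oscillation of $\phi$ is at most $\omega_{p+\ell}\inf\phi$. By (\ref{dob}), $K_{p,p+\ell}$ divides oscillations by at least $16$. Hence $1+\omega_p\le e^{2\ell\varepsilon}(1+\omega_{p+\ell}/16)$, and so $\omega_p\le4\ell\varepsilon+\omega_{p+\ell}/8$. By backward induction, $\omega_p\le5\ell\varepsilon$ for all $p$. Now
$$
\Pi'(dz_p|z_{<p})=(s_p/s_{p-1})\,\Pi(dz_p|z_{<p}),
$$
where $s_{-1}=1$ and $s_{p-1}$ is an average of $s_p$ over $z_p$. This proves (a).

(b) and (c). We first treat a single future coordinate. Fix $p\ge-1$ and $(z_0,\dots,z_p)$; nothing is fixed if $p=-1$. For $q>p$, let $\pi_q$ and $\pi'_q$ be the conditional laws of $z_q$ under $\Pi$ and $\Pi'$, and let $\phi_q=d\pi'_q/d\pi_q-1$. In case (b) put $(j,t)=(\ell,2)$, and in case (c) put $(j,t)=(m_0,\infty)$. For $q+j\le n$, consider the linear operator
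$$
\mathcal T\phi=\frac{d\big((\phi\,\pi_q)K_{q,q+j}\big)}{d\pi_{q+j}}-\pi_q(\phi).
$$
We claim that
\begin{equation}\label{gap}
\|\mathcal T\phi\|_{L^t(\pi_{q+j})}\le\gamma\,\|\phi\|_{L^t(\pi_q)}\qquad\text{whenever }\pi_q(\phi)=0,
\end{equation}
with $\gamma=1/2$ in case (b) and $\gamma=1-\sigma$ in case (c).

In case (b), $\mathcal T\phi$ is the density of $\int\pi_q(dy)\phi(y)\,[K_{q,q+\ell}(y,\cdot)-\pi_{q+\ell}]$. By (\ref{dob}), $\mathcal T$ has norm at most $1/8$ between the complex $L^1$ spaces. It has norm at most $2$ between the $L^\infty$ spaces. The Riesz-Thorin theorem gives (\ref{gap}). In case (c), for $\pi_q(\phi)=0$, the function $\mathcal T\phi$ is the density of $\int\pi_q(dy)\phi(y)\,[K_{q,q+m_0}(y,\cdot)-\sigma\pi_{q+m_0}]$. The measures in brackets are non-negative and their $\pi_q$-average is $(1-\sigma)\pi_{q+m_0}$. This gives (\ref{gap}).

Let $\tau=e^{5\ell j\varepsilon}-1$. By (a), $|\phi_q|\le\tau$ for $p<q\le p+j$. Also by (a), $\pi'_{q+j}=e^{\pm5\ell j\varepsilon}\,\pi'_qK_{q,q+j}$, and $\pi'_qK_{q,q+j}$ has density $1+\mathcal T\phi_q$ with respect to $\pi_{q+j}$. So $|\phi_{q+j}-\mathcal T\phi_q|\le\tau(1+\mathcal T\phi_q)$, and
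$$
\|\phi_{q+j}\|_{L^t(\pi_{q+j})}\le\tau+(1+\tau)\gamma\,\|\phi_q\|_{L^t(\pi_q)} .
$$
Decrease $\varepsilon_0$ so that $\tau\le1$ and $(1+\tau)\gamma\le(1+\gamma)/2$. By induction,
\begin{equation}\label{single}
\|\phi_q\|_{L^t(\pi_q)}\le\frac{2\tau}{1-\gamma}\le A_0\,\varepsilon\qquad\text{for all }q>p,\qquad A_0=\frac{20\ell j}{1-\gamma}.
\end{equation}

Now let $I=\{i_1<\dots<i_k\}$ and $i_0=-1$. Under $\Pi'$, the law of $z_{i_l}$ given $z_{i_1},\dots,z_{i_{l-1}}$ is a mixture of laws $\pi'_{i_l}$ with $p=i_{l-1}$. The pasts in this mixture share the same $z_p$, so they share the same $\pi_{i_l}$, which is the corresponding conditional law under $\Pi$. By (\ref{single}) and Minkowski's inequality, the mixture has a density $1+\psi_l$ with $\|\psi_l\|_{L^t(\pi_{i_l})}\le A_0\varepsilon$ and $\pi_{i_l}(\psi_l)=0$. Moreover,
$$
s_I=\prod_{l=1}^k(1+\psi_l).
$$
In case (b), integrating successively over $z_{i_k},\dots,z_{i_1}$ gives $\Pi(s_I^2)\le(1+A_0^2\varepsilon^2)^k$. In case (c), each factor is $e^{\pm2A_0\varepsilon}$ once $A_0\varepsilon_0\le1/2$. This proves (b) and (c).
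\end{proof}

\end{document}
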